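# SPARSE LIST RECOVERY FROM FEWER THAN 2s DISCRETE COSINE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barros and Johnson showed that an $s$-sparse vector in $\mathbb{R}^N$ is determined by its first $2s$ discrete cosine coefficients. This note shows that, for every $N$, the first $\lceil 7s/4\rceil$ coefficients confine the vector to a list of size $N^{O(1)}$. If $(2N-1)/\varphi(2N-1)$ is bounded and $\varepsilon>0$ is fixed, the first $\lceil(1+\varepsilon)s\rceil$ coefficients confine it to a list of quasi-polynomial size. When the coefficients are given exactly in the cyclotomic field of order $2N-1$, these lists can be computed in polynomial and quasi-polynomial time, respectively. It follows that, when $2N-1$ is prime and $N\ge 4s$, every $s$-sparse vector is determined by $(1+o(1))s$ adaptively chosen coefficients.

2020 *Mathematics Subject Classification.* 94A12, 94B35, 11R18.

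*Key words and phrases.* sparse recovery, discrete cosine transform, list decoding, Mahler equation.

## 1. Introduction

The subject of this article is the number of discrete cosine coefficients needed to recover a sparse vector. The notation follows [1]. Let $[N]=\{0,1,\dots,N-1\}$, let $\|x\|_0=\operatorname{card}(\operatorname{supp}(x))$, and call $x$ *$s$-sparse* if $\|x\|_0\le s$. With $M=2N-1$, the discrete cosine transform (DCT) of $x\in\mathbb{C}^N$ is

$$\hat x(j)=x(0)+2\sum_{k=1}^{N-1}x(k)\cos\left(\frac{2\pi jk}{M}\right),\qquad j\ge 0.$$

The result to be improved is the following form of Prony's method. Closely related results for sparse Chebyshev expansions go back to Lakshman and Saunders [9].

**Theorem 1** (See Theorem 4 of [1]). *Let $x\in\mathbb{R}^N$ be $s$-sparse with $2s\le N$. The coefficients $\hat x(0),\dots,\hat x(2s-1)$ define a linear system, each solution of which gives a nonzero cosine polynomial of degree at most $s$ vanishing on $\operatorname{supp}(x)$. These $2s$ coefficients determine $x$.*

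Any $2s-1$ linear measurements fixed in advance annihilate some nonzero $2s$-sparse vector, and so confuse two $s$-sparse vectors. Below $2s$, the natural object is therefore the list

$$\mathcal L_s(y)=\{x\in\mathbb{C}^N:\ \|x\|_0\le s,\ \ \hat x(j)=y(j)\text{ for }0\le j<m\},\qquad y\in\mathbb{C}^m.$$

If $m=s$, this list can have $\binom Ns$ members. The question is where, between $s$ and $2s$, it becomes short and computable.

This is a list decoding problem for a Reed–Solomon code of length $N$ and redundancy $m$. List decoding was applied to sparse recovery by Parvaresh and Hassibi [11]. The Guruswami–Sudan algorithm [6] requires $m+1>2s-s^2/N$. Over prime fields, the recent work of Brakensiek, Chen, Putterman, Zhang and Zheng [3] and of Jeronimo [8] reaches $m\ge s+\delta N$ for each fixed $\delta>0$. In the sparse regime $s=o(N)$, neither condition lowers the constant $2$ in Theorem 1.

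The main result, Theorem 9, lowers this constant for the same measurements, however small $s$ is compared with $N$.

- If $m\ge 7s/4$, then every list has at most $N^{O(1)}$ members.
- If $m\ge(1+\varepsilon)s$ and $M/\varphi(M)\le B$, then every list has at most $N^{(\log 4s)^C}$ members, where $C=C(\varepsilon,B)$. Here $\varphi$ is Euler's function, and $B=3/2$ covers all prime powers $M$.

Both bounds hold for arbitrary real or complex data. For data given exactly in $\mathbb{Q}(e^{2\pi i/M})$, the lists are computed deterministically in polynomial and quasi-polynomial time, respectively. For almost every $x$ with a given support, the list is $\{x\}$. If $M$ is prime and $N\ge4s$, a further $(\log 4s)^{O_\varepsilon(1)}$ adaptively chosen coefficients single out *every* $x$ (Corollary 10). The constants are large, and no claim is made about stability under noise.

The proof rests on the fact that Galois conjugates of the generating function of $\hat x$, evaluated at powers of the variable, have many poles in common. Several ingredients are adapted from earlier work. Interpolation followed by root finding is the scheme of [6], and its combination with an automorphism appears in the folded codes of [5]. The auxiliary polynomial is of the kind used in Mahler's method [10]. The gain from common poles is in the spirit of the gcd estimates of Corvaja and Zannier [4]. Conjugating a root of unity to its square is a device used by Beukers and Smyth [2].

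Section 2 describes the generating function and counts common poles. Section 3 derives a functional equation satisfied by the whole list. The main result is stated and proven in Section 4.

## 2. Discrete Cosine Transform and Conjugation

This section expresses the DCT through a rational function. Throughout, $1\le s<m\le N$ and

$$\zeta=e^{2\pi i/M},\qquad K=\mathbb{Q}(\zeta),\qquad u_k=\zeta^k+\zeta^{-k}.$$

The numbers $u_k$, $k\in[N]$, are distinct, and $\cos(2\pi jk/M)$ is a polynomial of degree $j$ in $u_k$. Hence any $m$ columns of the first $m$ rows of the DCT matrix are linearly independent (see Corollary 3 of [1]). Distinct members of $\mathcal L_s(y)$ therefore have distinct supports. They are real if $y$ is real, and they lie in $K^N$ if $y\in K^m$.

Let $w$ be a variable and put $u=w+w^{-1}$. The Poisson kernel expansion gives

$$G(w):=\frac{x(0)}{u-u_0}+\sum_{k=1}^{N-1}\frac{2x(k)}{u-u_k}=\frac{w}{1-w^2}\Big(\hat x(0)+2\sum_{j\ge1}\hat x(j)w^j\Big).\tag{1}$$

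Write $G=\sum_jg_jw^j$ and $G_v=\sum_{j<v}g_jw^j$. By (1), the first $m$ DCT coefficients determine $G_{m+1}$. The order of a Laurent series at $w=0$ is denoted by $\operatorname{ord}$, with $\operatorname{ord}0=\infty$. A nonzero polynomial of degree $d$ in $u$ has order $-d$.

For a positive integer $a$ prime to $M$, let $\sigma_a$ be the automorphism of $K$ with $\sigma_a(\zeta)=\zeta^a$. For $H\in K[[w]]$, define

$$H^{[a]}(w)=(\sigma_aH)(w^a),$$

where $\sigma_a$ acts on the coefficients. If $x\in K^N$, then $G^{[a]}$ is a linear combination, over $k\in\operatorname{supp}(x)$, of the reciprocals of

$$w^a+w^{-a}-\zeta^{ak}-\zeta^{-ak}=\prod_{\xi^a=1}\big(u-\xi\zeta^k-\xi^{-1}\zeta^{-k}\big).\tag{2}$$

This factorization follows from $u-t-t^{-1}=(w-t)(1-(wt)^{-1})$.

The next definition measures how many factors in (2) are shared. A *pattern* consists of a finite set $\mathcal A$ of positive integers and a finite set $\mathcal F\subset\mathbb{Z}_{\ge0}^{\mathcal A}$ that contains a nonzero element and is closed under decreasing coordinates. Put $|f|=\sum_a af_a$ and

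$$\mu=\frac{1}{\operatorname{card}\mathcal F}\sum_{f\in\mathcal F}|f|,\qquad d_\xi=\max_{f\in\mathcal F}\sum_{a:\ \xi^a=1}f_a,\qquad \Delta=\sum_\xi d_\xi,$$

where $\xi$ runs over all roots of unity. Since $\xi^a=1$ has $a$ solutions, $|f|\le\Delta$ for all $f\in\mathcal F$. The *cost* of the pattern is $\Delta/\mu$. The pattern is *admissible* if every $a\in\mathcal A$ is prime to $M$.

**Lemma 2.** *Let the pattern be admissible, let $x\in K^N$ be $s$-sparse, and let $p_f\in K[u]$ for $f\in\mathcal F$. Then*

$$E=\sum_{f\in\mathcal F}p_f(u)\prod_{a\in\mathcal A}\big(G^{[a]}\big)^{f_a}$$

*is either zero or of order at most $s\Delta$.*

*Proof.* Put $\Lambda_\xi=\prod_{k\in\operatorname{supp}(x)}(u-\xi\zeta^k-\xi^{-1}\zeta^{-k})$ and $\Lambda=\prod_\xi\Lambda_\xi^{d_\xi}$. By (2), $G^{[a]}\prod_{\xi^a=1}\Lambda_\xi$ is a polynomial in $u$. By the definition of $d_\xi$, so is $\Lambda E$. If $E\neq0$, then $\operatorname{ord}E=\deg\Lambda-\deg(\Lambda E)\le s\Delta$. ☐

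The cost will be the number of measurements required per nonzero entry. Prony's method corresponds to $\mathcal A=\{1\}$ and $\mathcal F=\{0,1\}$, which has cost $2$. Other patterns are cheaper.

**Lemma 3.** (a) *There is a pattern with $\mathcal A=\{1,2,4\}$ and cost less than $7/4$. It is admissible for every $N$.*

(b) *For $\varepsilon>0$ and $B\ge1$, there is a finite collection of patterns of cost at most $1+\varepsilon$, one of which is admissible whenever $M/\varphi(M)\le B$.*

*Proof.* (a) Admissibility holds because $M$ is odd. For a positive integer $t$, define $\mathcal F$ by

$$f_1+f_2+f_4\le7t,\qquad f_2+f_4\le4t,\qquad f_4\le2t.$$

Then $d_1=7t$, $d_{-1}=4t$ and $d_{\pm i}=2t$, so $\Delta=15t$. Write the three left sides as $\alpha t,\beta t,\tau t$. As $t\to\infty$, the ratio $\mu/t$ tends to the mean of $\alpha+\beta+2\tau$ over the region

$$0\le\tau\le\beta\le\alpha\le7,\qquad\beta\le4,\qquad\tau\le2.$$

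The volume of this region is

$$\int_0^2\beta(7-\beta)\,d\beta+\int_2^42(7-\beta)\,d\beta=\frac{82}{3},$$

and the integral of $\alpha+\beta+2\tau$ over it is

$$\int_0^2\frac{\beta(7-\beta)(7+5\beta)}{2}\,d\beta+\int_2^4(7-\beta)(11+3\beta)\,d\beta=\frac{229}{3}+158=\frac{703}{3}.$$

The cost thus tends to $1230/703<7/4$, and any sufficiently large fixed $t$ will do.

(b) Choose $0<\eta<1/2$ with $(1+4\eta)/(1-2\eta)\le1+\varepsilon$. Let $X$ be large in terms of $\eta$ and $B$ only. Let $P$ be the set of primes $q\le X$ not dividing $M$, and let $\mathcal A$ be the set of divisors of $L=\prod_{q\in P}q$. Put

$$U=\sum_{a\in\mathcal A}a=\prod_{q\in P}(q+1).$$

For $J\subseteq P$, let $\mathcal A_J$ consist of the $2^{\operatorname{card}J}$ elements of $\mathcal A$ divisible by all primes in $P\setminus J$. Each $L$th root of unity $\xi$ satisfies $\{a\in\mathcal A:\xi^a=1\}=\mathcal A_J$ for one set $J$, and each $J$ arises from $\prod_{q\in P\setminus J}(q-1)$ roots. The weights

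$$\pi(J)=U^{-1}\,2^{\operatorname{card}J}\prod_{q\in P\setminus J}(q-1)$$

describe a random set containing each $q\in P$ independently with probability $2/(q+1)$.

Since $\sum_{q\mid M}1/q\le\log B$, Mertens' estimate shows that $\operatorname{card}J$ has mean $2\log\log X+O_B(1)$. Its variance is at most its mean. Put $k_0=\frac32\log\log X$. For large $X$, Chebyshev's inequality shows that the sets with $\operatorname{card}J<k_0$ have total weight at most $\eta$.

Let $\mathcal F$ consist of those $f\in\{0,1\}^{\mathcal A}$ for which

$$\sum_{a\in\mathcal A_J}f_a\le\left(\tfrac12+\eta\right)2^{\operatorname{card}J}\quad\text{whenever }\operatorname{card}J\ge k_0.$$

This set is closed under decreasing coordinates. Using $d_\xi\le2^{\operatorname{card}J}$ for the remaining $J$ gives $\Delta\le(\frac12+2\eta)U$.

By Hoeffding's inequality, the proportion of $\{0,1\}^{\mathcal A}$ outside $\mathcal F$ is at most

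$$\sum_{k\ge k_0}X^k\exp(-2\eta^22^k).$$

Now $2^{k_0}=(\log X)^{\frac32\log2}$ and $\frac32\log2>1$. For large $X$ it follows that $\eta^22^k\ge k\log X$ for all $k\ge k_0$, so the sum is at most $\sum_{k\ge k_0}X^{-k}\le\eta$. On the full cube, $|f|$ has mean $U/2$ and maximum $U$. Hence $\mu\ge(\frac12-\eta)U$, and the cost is at most $1+\varepsilon$. With $X$ fixed, there are only finitely many possible sets $P$. ☐

## 3. A Functional Equation

The purpose of this section is to replace the linear system of Theorem 1 by a nonlinear equation and to study its solutions. Fix an admissible pattern, assume that $m\ge s\Delta/\mu$, and let $y\in K^m$. Implied constants may depend on the pattern.

Elements of $K$ are represented by their rational coordinates in the basis $1,\zeta,\dots,\zeta^{\varphi(M)-1}$. The *input size* $n$ is $N$ plus the bit length of $y$. Arithmetic, conjugation and linear algebra over $K$ take polynomial time, since they reduce to rational linear algebra of polynomial size.

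Let $Y=(Y_a)_{a\in\mathcal A}$. For $Q\in K[w,Y]$ and $H\in K[[w]]$, abbreviate $Q(w,(H^{[a]})_{a\in\mathcal A})$ to $Q(H)$.

**Lemma 4.** *Put $D=(m+1)\Delta$. One can compute from $y$, in time $n^{O(1)}$, a nonzero polynomial*

$$Q(w,Y)=w^D\sum_{f\in\mathcal F}p_f(u)Y^f,\qquad p_f\in K[u],\quad\deg p_f\le D,$$

*such that $Q(G)=0$ for the generating function $G$ of every $x\in\mathcal L_s(y)$.*

*Proof.* The truncation $G_{m+1}$ is known from $y$. Expand

$$\sum_{f\in\mathcal F}p_f(u)\prod_a\big(G_{m+1}^{[a]}+Z_a\big)^{f_a}=\sum_{f\in\mathcal F}r_f(w)Z^f.$$

Each $r_f$ is a Laurent polynomial of order at least $-D$ that depends linearly on the unknown coefficients. Require that

$$\operatorname{ord}r_f>s\Delta-(m+1)|f|,\qquad f\in\mathcal F.$$

For each $f$, this imposes $D+1+s\Delta-(m+1)|f|$ homogeneous linear conditions, a positive number by the choice of $D$. The total is

$$\big(D+1+s\Delta-(m+1)\mu\big)\operatorname{card}\mathcal F<(D+1)\operatorname{card}\mathcal F.$$

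There are more unknowns than conditions, so a nonzero solution exists.

For $x\in\mathcal L_s(y)$, substitute $Z_a=G^{[a]}-G_{m+1}^{[a]}$, which has order at least $a(m+1)$. Then $w^{-D}Q(G)$ has order greater than $s\Delta$, and it vanishes by Lemma 2. ☐

Fix $x\in\mathcal L_s(y)$. Define $Q_f$ by $Q(w,Y+Z)=\sum_{f\in\mathcal F}Q_f(w,Y)Z^f$, and put

$$v_f=\operatorname{ord}Q_f(G),\qquad\lambda_f(t)=v_f+|f|t.$$

The tuple $(v_f)$ will be called the *profile* of $x$. Notice that $v_0=\infty$, while some $v_f$ is finite because $Q\ne0$. By Lemma 2, each finite $v_f$ lies in $[0,D+s\Delta]$. Only $N^{O(1)}$ tuples have these properties.

Let $\mathcal C$ consist of $0$ and all real $t$ such that $\lambda_f(t)=\lambda_{f'}(t)<\infty$ for some $f,f'$ with $|f|\neq|f'|$. Then $\operatorname{card}\mathcal C=O(1)$. Away from $\mathcal C$, a step of Newton's method extends a truncation of $G$. Below, $1_a$ is the coordinate vector indexed by $a$, and $O(w^r)$ denotes a series of order at least $r$.

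**Lemma 5.** *Let $v\notin\mathcal C$ be a positive integer, and let $\gamma=\operatorname{dist}(v,\mathcal C)$. From $v$ and the profile alone, one can select $e\in\mathcal F$ and $a\in\mathcal A$, with $e_a\ge1$ and $v_e<\infty$, such that*

$$G^{[a]}=G_v^{[a]}-\frac{Q_{e-1_a}(G_v)}{e_a\,Q_e(G_v)}+O(w^{av+\gamma}).\tag{3}$$

*Moreover, $Q_e(G_v)$ and $Q_e(G)$ have the same lowest term.*

*Proof.* Let $f^*$ minimize $\lambda_f(v)$, and put $W=|f^*|>0$. Let $\mathcal E$ be the set of $f$ with $v_f<\infty$ and $|f|=W$ such that $\lambda_f(v)<\lambda_{f'}(v)$ whenever $|f'|\ne W$. Since $v\notin\mathcal C$, the set $\mathcal E$ contains $f^*$. Let $a$ be the least index for which some $e\in\mathcal E$ has $e_a\ge1$, and fix such an $e$. The key estimate is

$$\lambda_f(v)\ge\lambda_e(v)+\gamma\qquad\text{if }f\ge e-1_a\text{ coordinatewise and }f\ne e.\tag{4}$$

Only finite $v_f$ need be considered. For any $f$ with $|f|\neq W$, the function $\lambda_f-\lambda_e$ has nonzero integer slope, vanishes at a point of $\mathcal C$, and is positive at $v$. Its value at $v$ is therefore at least $\gamma$.

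Now suppose that $f$ is as in (4) and $|f|=W$. Then $f=e-1_a+f''$ with $f''\ge0$, $|f''|=a$ and $f''\ne1_a$. Thus $f_b\ge1$ for some $b<a$, so $f\notin\mathcal E$. This means that $\lambda_f(v)\ge\lambda_{f'}(v)$ for some $f'$ with $|f'|\ne W$, and (4) follows from the previous case.

Put $Z_b=G_v^{[b]}-G^{[b]}=O(w^{bv})$. In Taylor's formula

$$Q_{e'}(G_v)=\sum_{f\ge e'}\binom f{e'}Q_f(G)Z^{f-e'},$$

the term indexed by $f$ has order at least $\lambda_f(v)-|e'|v$. Taking $e'=e$ and $e'=e-1_a$, and using (4), gives

$$\begin{aligned}Q_e(G_v)&=Q_e(G)+O(w^{v_e+\gamma}),\\ Q_{e-1_a}(G_v)&=e_aQ_e(G)Z_a+O(w^{v_e+av+\gamma}).\end{aligned}$$

The first identity proves the last assertion. Dividing the second by the first proves (3). ☐

Equation (3) determines $G_{v'}$ from $G_v$, where $v'=v+\lceil\gamma/a\rceil$. For an integer $v\in\mathcal C$, put $v'=v+1$ instead.

**Corollary 6.** *Let $t_0=0$ and $t_{i+1}=t_i'$. This sequence depends only on the profile. The first index $T$ with $t_T>2s$ satisfies $T=O(\log4s)$ and $t_T\le4s$.*

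*Proof.* For $i<T$, the distance $\gamma_i=\operatorname{dist}(t_i,\mathcal C)$ is at most $t_i\le2s$, which gives $t_T\le4s$. At most $2\operatorname{card}\mathcal C$ indices have $\gamma_i<1$. The points $t_i$ with $2^j\le\gamma_i<2^{j+1}$ lie in $\operatorname{card}\mathcal C$ intervals of length $2^{j+2}$ and are at least $2^j/\max\mathcal A$ apart. Each of the $O(\log 4s)$ relevant values $j\ge0$ therefore accounts for $O(1)$ indices. ☐

## 4. Sparse Recovery from Fewer than 2s Coefficients

The results of the last section determine $G_{2s+1}$ from the profile and the $O(1)$ coefficients $g_v$ with $v\in\mathcal C$. These coefficients lie in an infinite field, so the search for them will be carried out modulo a prime. Each Newton step calls on further conjugates, and Corollary 6 limits how many are needed.

**Proposition 7.** *Fix an admissible pattern, and let $m\ge s\Delta/\mu$ and $y\in K^m$. Then $\mathcal L_s(y)$ can be computed deterministically in $n^{(\log4s)^{O(1)}}$ bit operations. If $\mathcal A=\{1,2,4\}$, then $n^{O(1)}$ bit operations suffice.*

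*Proof.* Compute $Q$ by Lemma 4. For the analysis, fix $x\in\mathcal L_s(y)$.

*Step 1: A relation among conjugates.* This step is used only when $\mathcal A=\{1,2,4\}$. For an integer $0\le v\le2s$, the polynomial

$$Q\big(w,(G_v^{[b]}+w^{bv}Z_b)_{b\in\mathcal A}\big)\tag{5}$$

is nonzero, because the substitution is invertible over $K(w)$. Let $\Phi_v(Z_1,Z_2,Z_4)$ be its lowest nonzero coefficient with respect to $w$. Substituting $Z_b=w^{-bv}(G^{[b]}-G_v^{[b]})$ shows that

$$\Phi_v(g_v,\sigma_2g_v,\sigma_4g_v)=0.$$

Insert these three values one at a time, in order. Let $\kappa\in\{0,1,2\}$ be the largest number of insertions that leaves a nonzero polynomial, and call that polynomial $\Psi_v$. Then $Z_{2^\kappa}-\sigma_{2^\kappa}g_v$ divides $\Psi_v$.

*Step 2: Good primes.* Let $\ell\equiv1\pmod M$ be prime, and let $R$ be the ring of elements of $K$ whose coordinates have denominators prime to $\ell$. Call $\ell$ *good* for $x$ if the following are units of $R$:

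- the integer $(\Delta+1)!$ and the nonzero coefficients of $Q$;
- the nonzero entries of $x$;
- the lowest coefficients of the nonzero series $Q_f(G)$;
- when $\mathcal A=\{1,2,4\}$, the nonzero coefficients of $\Psi_0,\dots,\Psi_{2s}$.

These numbers and their inverses can be computed from $y$ and $\operatorname{supp}(x)$ in polynomial time, so their total bit length is $n^{O(1)}$. A prime that is not good divides a denominator of one of them. Hence there are at most $n^{C_1}$ such primes, with $C_1$ depending only on the pattern.

The algorithm tries the first $n^{C_1}+1$ primes $\ell\equiv1\pmod M$. These have size $n^{O(1)}$. Indeed, Linnik's theorem [7, Chapter 18] gives an absolute constant $C_0$ such that, for each $d\ge2$, some prime congruent to $1$ modulo $d$ is at most $d^{C_0}$. Apply this with $d=Mq$ for every prime $q\le X$. Each resulting prime is at most $(MX)^{C_0}$ and arises from at most $C_0\log_2(MX)$ values of $q$. Taking $X$ to be a suitable power of $n$ yields enough primes.

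*Step 3: The search.* For each $\ell$, the algorithm tries all $N^{O(1)}$ possible profiles. A branch on which a prescribed operation is undefined is abandoned. Suppose that $\ell$ is good and that the profile is that of $x$. In particular, $G\in R[[w]]$.

Find $z\in\mathbb{F}_\ell$ of order $M$. For a rational number $c$ with numerator and denominator prime to $M$, let $h_c:R\to\mathbb{F}_\ell$ be the homomorphism sending $\zeta$ to $z^c$, where $c$ is read modulo $M$. Then $h_c\circ\sigma_a=h_{ca}$. Let $\Gamma_r$ be the set of products of $r$ quotients $b/a$ with $a,b\in\mathcal A$. These sets increase with $r$, starting from $\Gamma_0=\{1\}$, and

$$\operatorname{card}\Gamma_T\le(T+1)^{(\operatorname{card}\mathcal A)^2}=(\log4s)^{O(1)}.$$

At stage $i$, the algorithm holds $h_c(G_{t_i})$ for all $c\in\Gamma_{T-i}$. At stage $0$ these polynomials are zero. To pass to the next stage, put $v=t_i$.

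If $v\notin\mathcal C$, the denominator in (3) is $w^{v_e}$ times a unit of $R[[w]]$. Hence $h_{c/a}$ may be applied to (3). This computes $h_c(G_{t_{i+1}})$ from the polynomials $h_{cb/a}(G_v)$, $b\in\mathcal A$. All of them are available when $c\in\Gamma_{T-i-1}$.

If $v\in\mathcal C$, try all values of the tuple $(h_c(g_v))_{c\in\Gamma_{T-i-1}}$. This happens at $O(1)$ stages. There are thus $\ell^{(\log4s)^{O(1)}}$ branches, each taking polynomial time, and one of them produces $h_1(G_{2s+1})$.

*Step 4: A smaller search when $\mathcal A=\{1,2,4\}$.* Here $\Gamma_r=\{2^j:|j|\le2r\}$. Consider a stage with $v\in\mathcal C$, and put $r=T-i$ and $\rho_j=h_{2^j}(g_v)$.

Because $\ell$ is good, $h_{2^j}(\Psi_v)\neq0$, and therefore $h_{2^j}(\Phi_v)\neq0$. Thus $h_{2^j}(\Phi_v)$ is the lowest nonzero coefficient of the image of (5). It can be computed from the stored polynomials for $-2r\le j\le2r-2$. Inserting $\rho_j,\dots,\rho_{j+\kappa-1}$ gives $h_{2^j}(\Psi_v)$. This nonzero polynomial has degree at most $\Delta$ and is divisible by $Z_{2^\kappa}-\rho_{j+\kappa}$. It leaves at most $\Delta$ choices for $\rho_{j+\kappa}$, which can be found by trial in $\mathbb{F}_\ell$.

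It is therefore enough to try $\kappa$, the first $\kappa$ terms of $\rho_{-2r},\rho_{-2r+1},\dots$, and at most $\Delta$ choices for each later term. Branches on which the polynomial is zero are abandoned. Each such stage has at most $3\ell^2\Delta^{4T}=n^{O(1)}$ branches, so the whole search is polynomial.

*Step 5: The support.* On each branch, solve for $p,q\in\mathbb{F}_\ell[u]$ of degree at most $s$, with $q\ne0$, such that

$$\operatorname{ord}\big(q\,h_1(G)-p\big)>s.$$

This linear system involves only $h_1(G_{2s+1})$. Consider the correct branch. By (1), $h_1(G)$ is a proper rational function of $u$ with denominator

$$\prod_{k\in\operatorname{supp}(x)}(u-z^k-z^{-k}).$$

This denominator is reduced, because its roots are distinct and the residues are nonzero. A solution $(p,q)$ exists. For any solution, multiplying $q\,h_1(G)-p$ by this denominator gives a polynomial in $u$ of positive order, which must be zero. Hence $p/q=h_1(G)$, and its poles reveal $\operatorname{supp}(x)$.

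For each candidate support obtained on any branch, solve the measurement equations over $K$ and keep the solution if there is one. Every vector kept lies in $\mathcal L_s(y)$, and every member of $\mathcal L_s(y)$ is found. ☐

The running time also bounds the length of the list. The following lemma removes the dependence of that bound on the data.

**Lemma 8.** *For every $y\in\mathbb{C}^m$, there is $y'\in K^m$ of bit length $N^{O(1)}$ with $\operatorname{card}\mathcal L_s(y')\ge\operatorname{card}\mathcal L_s(y)$.*

*Proof.* Assume that $y\neq0$ and that the list is nonempty. For $x\in\mathcal L_s(y)$, let $V_x\subseteq\mathbb{C}^m$ be the span of the measurement columns indexed by $\operatorname{supp}(x)$. Each $V_x$ is defined by linear equations over $K$ of bit length $N^{O(1)}$. The intersection $V=\bigcap_xV_x$ contains $y$ and is defined by at most $m$ of these equations. It therefore has a basis $b_1,\dots,b_d\in K^m$ of bit length $N^{O(1)}$.

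For each $x$ and each $k\in\operatorname{supp}(x)$, the coefficient of the $k$th column defines a linear functional on $V\subseteq V_x$ that is nonzero at $y$. There are at most $N2^N$ such functionals. Each vanishes at $y'=\sum_it^{i-1}b_i$ for fewer than $m$ values of $t$. Some integer $0\le t\le mN2^N$ avoids all these values. For that $t$, every support occurring in $\mathcal L_s(y)$ also occurs in $\mathcal L_s(y')$. ☐

**Theorem 9.** *Let $1\le s<m\le N$ and $M=2N-1$.*

(a) *There is an absolute constant $C$ such that, if $m\ge7s/4$, then*

$$\operatorname{card}\mathcal L_s(y)\le N^C\qquad\text{for every }y\in\mathbb{C}^m.$$

*For $y\in K^m$ of input size $n$, the list can be computed deterministically in $n^C$ bit operations.*

(b) *For $\varepsilon>0$ and $B\ge1$, there is $C=C(\varepsilon,B)$ such that, if $m\ge(1+\varepsilon)s$ and $M/\varphi(M)\le B$, then*

$$\operatorname{card}\mathcal L_s(y)\le N^{(\log4s)^C}\qquad\text{for every }y\in\mathbb{C}^m.$$

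*For $y\in K^m$ of input size $n$, the list can be computed deterministically in $n^{(\log4s)^C}$ bit operations.*

*Proof.* Apply Proposition 7 to the patterns of Lemma 3. In (b) only finitely many patterns occur, so the constants depend only on $\varepsilon$ and $B$. This proves the running times. For arbitrary $y$, run the algorithm on the vector $y'$ of Lemma 8. Its input size is $N^{O(1)}$, and it outputs at least $\operatorname{card}\mathcal L_s(y)$ vectors. The bounds on the list follow after enlarging $C$. ☐

Unique recovery follows in two settings. The first is the familiar generic uniqueness from more than $s$ measurements, for which Theorem 9 now supplies an algorithm.

**Corollary 10.** (a) *Let $s<m\le N$, and let $S\subseteq[N]$ have at most $s$ elements. For all $x\in\mathbb{R}^N$ supported in $S$, outside a finite union of proper subspaces, the list defined by the first $m$ coefficients is $\{x\}$.*

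(b) *Let $2N-1$ be prime, $N\ge4s$ and $0<\varepsilon\le1$. Every $s$-sparse $x\in\mathbb{R}^N$ is determined by its first $\lceil7s/4\rceil$ coefficients and $O(\log4s)$ others, chosen adaptively. It is also determined by its first $\lceil(1+\varepsilon)s\rceil$ coefficients and $(\log4s)^{O_\varepsilon(1)}$ others, chosen adaptively. If the coefficients are given exactly in $K$, the two procedures run in polynomial and quasi-polynomial time, respectively.*

*Proof.* (a) Let $\operatorname{card}S'\le s$. If $S\subseteq S'$, the only solution supported in $S'$ is $x$. Otherwise, take $k\in S\setminus S'$. Since $m\ge s+1$, the $k$th column is not in the span of the columns indexed by $S'$. The existence of a solution supported in $S'$ is then a proper linear condition on $x$.

(b) Tao's uncertainty principle [12] states that, for prime $M$, the supports of a nonzero vector in $\mathbb{C}^M$ and of its discrete Fourier transform have total size at least $M+1$. Let $x'\neq x''$ be $s$-sparse. The symmetric extension of $x'-x''$ to $\mathbb{Z}/M\mathbb{Z}$ has at most $4s$ nonzero entries, so its Fourier transform has at most $4s-1$ zeros. That transform is the symmetric extension of $\hat x'-\hat x''$. Hence $\hat x'(j)=\hat x''(j)$ for at most $2s$ indices $j\in[N]$.

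Start from the list $\mathcal L$ of Theorem 9. By averaging, there is an index $j$ at which at most a fraction $2s/N$ of the pairs of remaining candidates agree. Read $\hat x(j)$ and discard the candidates that disagree with it. The number of pairs is multiplied by at most $2s/N$. Thus only $x$ remains after at most

$$1+\frac{2\log\operatorname{card}\mathcal L}{\log(N/2s)}$$

readings. Since $N\ge4s$, one has $\log N/\log(N/2s)\le\log_2(4s)$, and both counts follow. ☐

The leading term $(1+\varepsilon)s$ is optimal up to $\varepsilon$. Fewer than $s$ coefficients, however they are chosen, cannot distinguish $0$ from all other $s$-sparse vectors.

A large power of $N$ is also unavoidable in Theorem 9(b). Let $g=2r+1\ge3$ divide $M$, and group the indices $k\in[N]$ by the value of $\cos(2\pi gk/M)$. Apart from the value $1$, there are $(M/g-1)/2$ classes, each of size $g$. Let $S$ be a union of $t$ classes, and put $s=tg$ and $m=s+r\ge(1+\frac1{3t})s$.

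A cosine polynomial of degree less than $m$ that vanishes at $\theta=2\pi k/M$ for all $k\in S$ is a polynomial in $\cos g\theta$ times a cosine polynomial of degree less than $r$. It therefore has no term $\cos((s-r)\theta)$. By duality, the coordinate vector $y$ with index $s-r$ is the measurement vector of some $x$ supported in $S$. The first $s-r$ coefficients of $x$ vanish, so $\|x\|_0>s-r$, and $\operatorname{supp}(x)$ meets all $t$ classes. Consequently,

$$\operatorname{card}\mathcal L_s(y)\ge\binom{(M/g-1)/2}{t}.$$

Taking $M$ to be a large power of $3$ shows that the exponent of $N$ in Theorem 9(b) must be at least $\lfloor1/(3\varepsilon)\rfloor$. Whether that exponent can be made independent of $s$, and whether the condition on $M/\varphi(M)$ can be removed, are not settled here.
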